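# Sharp Convergence Rates of Virtual-Event-Based Posterior Sampling for Deep Neyman-Scott Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Neyman-Scott processes (NSPs) explain observed events through several hidden layers of Poisson processes. The virtual-event-based sampler for their posterior is known to converge from every initial state, but its rate was left open. In this paper, we determine the rate. For $L\ge2$ hidden layers and a class of kernels containing all bounded Gamma and Weibull kernels, the total variation distance after $m$ steps is
$$\exp\Big(-\Theta\Big(\sqrt{m\,\log^{(L-1)}m\,\log^{(L)}m}\Big)\Big),$$
where $\log^{(k)}$ is the $k$-fold iterated logarithm. The upper bound holds from every initial state and the lower bound from almost every one. Convergence is not geometric from any state. We also show that adding the model intensity to the virtual intensity makes convergence geometric at every depth. Both upper bounds follow from a quantitative criterion that allows an arbitrary target density.

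**Keywords:** Markov chain Monte Carlo, convergence rates, point processes, Poincaré inequalities, Neyman-Scott processes

## 1. Introduction

Hierarchical point processes describe data in which clusters are themselves clustered. The classical example is the NSP (Neyman and Scott, 1958), where each hidden event produces a Poisson process of events in the layer below. Learning such a model requires posterior samples of the hidden events, whose number is unbounded.

Hong and Shelton (2022, 2023) draw these samples by reversible jump Markov chain Monte Carlo (RJMCMC), with auxiliary *virtual events* serving as candidates for real ones. Building on Roberts and Rosenthal (2006), Hong, Shelton, and Zhu (2024, Theorem 14 and Propositions 26 and 28) prove that this sampler converges in total variation from every initial distribution. Their theorem gives no rate, and they ask for one in their conclusion.

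Rates are known for some related samplers. Miasojedow and Niemiro (2017) prove geometric ergodicity of the virtual-jump sampler of Rao and Teh (2013) for Markov jump processes. The birth-death sampler of Geyer and Møller (1994) is geometrically ergodic for locally stable targets (Møller and Waagepetersen, 2003, Chapter 7), and Møller and Torrisi (2005) study conditional simulation of a single hidden layer. Recently, van Lieshout and Lu (2026) discussed convergence from almost every state for independent cluster processes. These results do not cover deep NSPs. Their posterior is not locally stable, since the intensity of each lower hidden layer grows with the number of events above it. We know of no earlier rate for the deep sampler.

We prove that its convergence is stretched-exponential, and we find the order of the exponent at every depth. The analysis identifies the bottleneck: the virtual intensity of a layer ignores the layer above. Correcting this makes convergence geometric.

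Several tools are borrowed. The passage from a weak Poincaré inequality to a rate is due to Röckner and Wang (2001). Andrieu et al. (2022) develop it for Markov chains, including its combination with drift and minorization conditions. The lower bounds use conductance (Lawler and Sokal, 1988), a first-entrance decomposition (Meyn and Tweedie, 2009), and a comparison of transient and stationary tails (Hairer, 2009; Brešar and Mijatović, 2024). Our main additions are an inequality that counts removable events across the layers, and a family of reversible killed chains that extends the $L^2$ argument to every deterministic initial state.

Sections 2 and 3 describe the model and the sampler. Section 4 states the results and derives the upper bounds, and Section 5 concludes. The remaining proofs are in the appendices.

## 2. Deep Neyman-Scott Processes

We use the model of Hong et al. (2024) on $[0,T]$, with fixed parameters. Layer $0$ holds the observed processes, and layers $1,\dots,L$ hold $K$ hidden processes in total. An *event* is a pair $s=(v,t)$ of a process and a time. Let $E_\ell$ be the set of possible events in layer $\ell$. The set $E=E_1\cup\dots\cup E_L$ has Lebesgue measure $KT$.

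For a finite set $z\subset E$, put $z_\ell=z\cap E_\ell$, and let $z_0=x$ be the data. Write $N=|z|$, $N_\ell=|z_\ell|$ and $N_{L+1}=0$. Let $N^v$ count the events of $z$ in process $v$. Adding or removing an event is denoted by $z\pm s$.

**Generative Mechanism** A top-layer process $v$ has constant intensity $\lambda(s\mid z)=\mu_v>0$. For $\ell<L$, layer $\ell$ is conditionally Poisson with intensity
$$\lambda(s\mid z)=\sum_{u\in z_{\ell+1}}\phi(u,s),\qquad \phi\big((v',t'),(v,t)\big)=\phi_{v'\to v}(t-t')\ge0 .$$

**Assumption 1** *The data are finite and nonempty, with positive times. Every process below the top has a nonzero incoming kernel. There is $\kappa\ge1$ such that each nonzero kernel is positive on $(0,T]$ and satisfies $\phi_{v'\to v}(t)\le\kappa\,\phi_{v'\to v}(t')$ for $-T\le t\le t'\le T$.*

Such kernels are bounded. Fix $B\ge1$ bounding all kernels and all $\mu_v$, so that $\lambda(s\mid z)\le B(1+N_{\ell+1})$ on $E_\ell$.

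**Example 1 (Gamma and Weibull kernels)** A kernel of either type with shape $\alpha$ vanishes for $t\le0$ and lies between two positive multiples of $t^{\alpha-1}$ on $(0,T]$. It meets Assumption 1 exactly when $\alpha\ge1$, that is, when it is bounded. Hong et al. (2024, Section 2) also require bounded kernels.

## 3. Posterior Sampling

### 3.1 Virtual Events

Given the real events $z$, the virtual events $\tilde z$ form a Poisson process on $E$ with intensity $\tilde\lambda(\cdot\mid z)$. Let $\tilde N^v$ count those in process $v$.

**Assumption 2** *There are $a,b>0$ such that, for all $s,u,z$,*
$$\tilde\lambda(s\mid z)\ge a,\qquad \tilde\lambda(s\mid\emptyset)\le b,\qquad |\tilde\lambda(s\mid z+u)-\tilde\lambda(s\mid z)|\le b .$$

In particular, $\tilde\lambda\le b(1+N)$.

**Definition 3 (upward and two-way intensities)** *A virtual intensity is* upward *if its values on $E_\ell$ depend on $z$ only through $z_{\ell-1}$. It is* two-way *if $\tilde\lambda\ge\epsilon\lambda$ for some constant $\epsilon>0$.*

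**Example 2** The upward NSPs and upward self-attention processes of Hong et al. (2024) are upward. They satisfy Assumption 2 when their virtual kernels are uniformly bounded. Replacing either intensity by $\tilde\lambda+\lambda$ preserves Assumption 2 and makes it two-way. The additional virtual events are drawn by one step of forward sampling. When $L=1$, every intensity satisfying Assumption 2 is two-way.

### 3.2 Density

Densities are taken with respect to $dz=\sum_{k\ge0}ds_1\cdots ds_k/k!$. For $s\in E_\ell$ with $\ell\ge1$, let
$$\beta(s\mid z)=\lambda(s\mid z)\exp\Big(-\int_{E_{\ell-1}}\phi(s,u)\,du\Big).$$
The posterior density and the density of the virtual events are
$$f(z)\propto\prod_{s\in x}\lambda(s\mid z)\prod_{s\in z}\beta(s\mid z),\qquad \tilde f(\tilde z\mid z)=e^{-\int_E\tilde\lambda(s\mid z)ds}\prod_{s\in\tilde z}\tilde\lambda(s\mid z).\tag{1}$$
The target $\Pi$ has density $F(z,\tilde z)=f(z)\tilde f(\tilde z\mid z)$. The state space $\Omega$ consists of all pairs of disjoint finite sets with $F>0$.

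### 3.3 Sampler Moves

Each step picks a hidden process $v$ uniformly. It then applies one of three moves, with fixed probabilities $p_R>0$, $p_F>0$ and $1-p_R-p_F\ge0$.

*Move 1: Re-sample.* The virtual events of $v$ are redrawn from their Poisson law.

*Move 2: Flip.* A uniformly chosen event of $v$ switches between real and virtual.

*Move 3: Swap.* A uniformly chosen real event of $v$ and a uniformly chosen virtual event of $v$ exchange status.

Flips and swaps are accepted with probability $\min(1,F_{\rm new}/F_{\rm old})$. A move that lacks the events it needs does nothing. We write $(\mathcal C_m)$ for the chain, $P$ for its kernel, and
$$d_m(\xi)=\|P^m(\xi,\cdot)-\Pi\|_{\rm TV}=\sup_A|P^m(\xi,A)-\Pi(A)|.$$

## 4. Convergence Rate of RJMCMC

Positive constants $c,C$ may change from line to line. They may depend on the model, the data and the sampler, but not on the initial state. The threshold in "for large $m$" may depend on the initial state.

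### 4.1 Rates for Neyman-Scott Processes

Let $\theta(n)=\log^{(L-1)}n$, where $\log^{(0)}n=n$, and let
$$R(m)=\sqrt{m\,\theta(m)\log\theta(m)}.$$

**Theorem 4** *Let $L\ge2$ and let Assumptions 1 and 2 hold. There are $c,C>0$ with the following properties.*

1. *For every $\xi\in\Omega$, $d_m(\xi)\le e^{-cR(m)}$ for all large $m$.*
2. *If $\tilde\lambda$ is upward, then for $\Pi$-almost every $\xi$, $d_m(\xi)\ge e^{-CR(m)}$ for all large $m$.*
3. *If $\tilde\lambda$ is upward, then for every $\xi\in\Omega$, $d_m(\xi)\ge e^{-CR(m)\sqrt{\log\theta(m)}}$ for all large $m$.*

**Theorem 5** *Let $L\ge1$, let Assumptions 1 and 2 hold, and let $\tilde\lambda$ be two-way. Then $P$ has a spectral gap in $L^2(\Pi)$, and there is $c>0$ such that, for every $\xi\in\Omega$, $d_m(\xi)\le e^{-cm}$ for all large $m$.*

Thus the upward sampler converges geometrically if and only if $L=1$.

The following informal picture explains $R$. The posterior holds $n$ events in layer 1 with probability about $\theta(n)^{-n}$, and it then has about $n/\theta(n)$ events in layer 2. An upward intensity does not grow with these parents, so a flip removes a layer-1 event with probability only about $\theta(n)/n$. Staying at this level for $m$ steps has probability about $\exp(-n\log\theta(n)-m\theta(n)/n)$.

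The two terms balance at $n(m)=\lceil\sqrt{m\theta(m)/\log\theta(m)}\rceil$. Indeed, for $L\ge2$ and $n=n(m)$,
$$n\log\theta(n)\asymp m\theta(n)/n\asymp R(m).\tag{2}$$

### 4.2 A General Criterion

In this subsection, $f$ is any probability density on finite subsets of $E$, and $\tilde\lambda$ satisfies Assumption 2.

A chain started at a fixed state stays in a $\Pi$-null set for as long as one of its initial events survives. The following measures describe that phase.

**Definition 6 (pinned measure)** *For a finite set $S\subset E$, define $M_S$ on $\Omega$ by*
$$\int G\,dM_S=\sum_{S'\subset S}\iint (GF)\big(S'\cup y,\ (S\setminus S')\cup\tilde y\big)\,dy\,d\tilde y .$$
*In particular, $M_\emptyset=\Pi$.*

**Definition 7 (removal function)** *A removal function is a function $\rho(s,z)\ge0$, defined for $s\in z$, that vanishes when $f(z)=0$ and otherwise satisfies, for some constant $C$,*
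$$\rho(s,z)\le\frac CN\min\Big\{1,\ \frac{\tilde\lambda(s\mid z-s)f(z-s)}{f(z)}\Big\}.$$
*Its* balance *at a configuration with $f(z)>0$ is*
$$W(z)=\sum_{s\in z}\rho(s,z)-2\int_E\rho(s,z+s)\frac{f(z+s)}{f(z)}\,ds .$$

The balance is bounded, because $\tilde\lambda\le b(1+N)$.

**Theorem 8** *Suppose that all pinned measures are finite and that the following hold for some $n_*$.*

*(a) There are $k\ge1$, $\delta>0$ and a probability measure $\nu\ll\Pi$ such that $P^k(\zeta,\cdot)\ge\delta\nu$ whenever $N(\zeta)\le n_*$.*

*(b) There are a removal function and a nonincreasing function $w$ with values in $(0,1]$ such that $W\ge w(N)$ whenever $N>n_*$.*

*Then there is $c>0$ with the following property. Let $\xi\in\Omega$, and let $S_0$ be the set of its real and virtual events. For all large $m$ and all $n$ with $w(n)\ge1/m$,*
$$d_m(\xi)\le m^{6|S_0|+1}\Big(e^{-cm\,w(n)}+\max_{S\subset S_0}M_S(N>n)^{1/2}\Big).$$

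Condition (a) is a uniform version of the requirement in Hong et al. (2024, Theorem 14) that every event is eventually replaced. Condition (b) supplies the rate. The proof is in Appendix A.

### 4.3 Verification for Neyman-Scott Processes

We return to the posterior (1), under Assumptions 1 and 2. The next three propositions are proved in Appendix B.

**Proposition 9** *Condition (a) holds for every $n_*$.*

**Proposition 10** *Each $M_S$ is finite, and there is a constant $C_S$ such that $M_S(N\ge n)\le(C_S/\theta(n))^n$ for large $n$. For each process $v$ in layer 1, $\Pi(N^v\ge n)\ge(C\theta(n))^{-n}$ for large $n$.*

**Proposition 11** *If $L\ge2$, some removal function has $W\ge c\,\theta(N)/N$ for large $N$. If $L\ge1$ and $\tilde\lambda$ is two-way, some removal function has $W\ge1/2$ for large $N$.*

**Proof of Theorem 4(1) and Theorem 5** For Theorem 4(1), apply Theorem 8 with $w(n)=c\,\theta(n)/n$ for large $n$, and take $n=n(m)$. For large $n$, Proposition 10 gives $M_S(N>n)\le\theta(n)^{-n/2}$. By (2), both terms in the bound are at most $e^{-cR(m)}$. Decreasing $c$ absorbs the polynomial factor.

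For Theorem 5, take $w=1/2$ and $n=m$. The spectral gap follows from Lemmas 14 and 15 with $S=\emptyset$, since bounded functions are dense in $L^2(\Pi)$. ∎

### 4.4 Lower Bounds

The main step toward Theorem 4(2) is that the stationary chain can remain at high counts for a long time.

**Proposition 12** *In the setting of Theorem 4(2), fix a process $v$ in layer 1. There is $C_0$ such that, for each $j$ and all large $m$,*
$$\mathbb P_\Pi\big(N^v(\mathcal C_i)>j\text{ for all }i\le m\big)\ge e^{-C_0R(m)}.$$

The next result shows that Theorem 4(1) fails for unbounded kernels.

**Proposition 13** *Let $\tilde\lambda$ be upward. Let Assumptions 1 and 2 hold, except that one kernel into a nonempty observed process is Gamma or Weibull with shape $\alpha<1$. If the posterior is proper, then $d_m(\xi)\ge c\,m^{-\alpha/(1-\alpha)}$ for every $\xi$ and all large $m$.*

Appendix C proves both propositions and parts 2 and 3 of Theorem 4.

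## 5. Conclusion

We have determined the order of $-\log d_m$ for the virtual-event-based sampler of deep NSPs. Its slowest states contain many first-layer events with many possible parents. Adding the model intensity to the virtual intensity removes this bottleneck and gives geometric convergence.

Some questions remain. On a null set of initial states, our upper and lower exponents differ by a factor $\sqrt{\log^{(L)}m}$. We have not tracked how the constants depend on the data. We also have not treated the virtual-event samplers for Hawkes processes and piecewise-constant intensity models, whose moves differ from those of Section 3.3.

## Appendix A. The General Criterion

Fix $\xi$ with event set $S_0$. For $S\subset S_0$, let $\Omega_S$ be the set of states whose events meet $S_0$ exactly in $S$. The measure $M_S$ is carried by $\Omega_S$. A deleted event is almost surely never redrawn, so $S$ can only shrink along the chain.

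Let $P_S$ be the kernel killed on leaving $\Omega_S$, and let $\mathcal E_S(g)=\langle g,(I-P_S)g\rangle$ in $L^2(M_S)$. For bounded $g$ on $\Omega_S$, put
$$\bar g(z)=\int g(z,\tilde z)\tilde f(\tilde z\mid z)\,d\tilde z$$
if $z\supset S$ and $f(z)>0$, and put $\bar g(z)=0$ otherwise. The constants in the next two lemmas do not depend on $S$.

**Lemma 14** *The operator $P_S$ is a self-adjoint contraction, and*
$$\|P_Sg\|^2\le\|g\|^2-p_R\,\mathcal E_S(g),\qquad \|g-\bar g\|^2+\mathcal E_S(\bar g)\le C\,\mathcal E_S(g).$$

**Proof** Definition 6 can be rewritten as
$$\int G\,dM_S=\int\sum_{z\subset S\cup y}(GF)\big(z,(S\cup y)\setminus z\big)\,dy .$$
Flips and swaps fix the set $S\cup y$. They are Metropolis moves with symmetric proposals on its subsets, so they are reversible for $M_S$.

A re-sampling of $v$ kills the chain if an event of $S$ in $v$ is virtual. Otherwise, it takes the conditional expectation over the virtual events of $v$. It is therefore an orthogonal projection $\Gamma_v$. It follows that $I+P_S\ge p_RI$, and so $I-P_S^2\ge p_R(I-P_S)$.

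The $\Gamma_v$ commute, and their product maps $g$ to $\bar g$. Since $I-\prod_v\Gamma_v\le\sum_v(I-\Gamma_v)$, we get $\|g-\bar g\|^2\le(K/p_R)\mathcal E_S(g)$. Finally, $\mathcal E_S(\bar g)\le2\mathcal E_S(g)+4\|g-\bar g\|^2$. ∎

**Lemma 15** *Assume the conditions of Theorem 8. For bounded $g$, let $c_g=\nu(\bar g)$ if $S=\emptyset$, and let $c_g=0$ otherwise. Then*
$$\int w(N)(g-c_g)^2\,dM_S\le C\,\mathcal E_S(g).$$

**Proof** Put $h=\bar g-c_g$. This function depends only on $z$, vanishes unless $z\supset S$, and has $\mathcal E_S(h)=\mathcal E_S(\bar g)$. By Lemma 14, it suffices to prove $\int w(N)h^2dM_S\le C\mathcal E_S(h)$. Let $\pi_S$ be the $z$-marginal of $M_S$ on $\{z\supset S\}$, so that $\pi_S(dz)=f(S\cup y)\,dy$ for $z=S\cup y$.

By symmetry, for each $i\ge1$,
$$\langle h,(I-P_S^i)h\rangle=\frac12\iint\big(h(\zeta)-h(\zeta')\big)^2M_S(d\zeta)P_S^i(\zeta,d\zeta')+\int h^2(1-P_S^i1)\,dM_S.\tag{3}$$

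*Small counts.* Take $i=k$. The left side is at most $k\mathcal E_S(h)$, because $1-t^k\le k(1-t)$ on $[-1,1]$. If $S\ne\emptyset$, then $\nu(\Omega_S)=0$, so $1-P_S^k1\ge\delta$ on $\{N\le n_*\}$. If $S=\emptyset$, use (a) in the double integral, together with $\nu(h)=0$. In both cases,
$$\int_{N\le n_*}h^2\,dM_S\le(2k/\delta)\,\mathcal E_S(h).\tag{4}$$

*Flips.* Fix $z$ and an event $s\in z$ in process $v$, and put $\chi=\tilde\lambda(s\mid z-s)f(z-s)/f(z)$. Averaged over $\tilde z$, the probability of flipping $s$ is
$$\frac{p_F}K\int\frac{\min\{\tilde f(\tilde z\mid z),\ \chi\tilde f(\tilde z\mid z-s)\}}{N^v+\tilde N^v}\,d\tilde z .$$
By Assumption 2, the minimum of $\tilde f(\cdot\mid z)$ and $\tilde f(\cdot\mid z-s)$ is at least $e^{-bKT}$ times the Poisson density whose intensity is the minimum of their intensities. That intensity is at most $bN$. By Jensen's inequality, the flip probability is at least
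$$\frac{p_F\,e^{-bKT}\min(1,\chi)}{K(1+bT)N}\ge c\,\rho(s,z).$$
Keeping only these transitions in (3) with $i=1$ gives
$$\int\sum_{s\in z}\rho(s,z)\big(h(z)-h(z-s)\big)^2\,\pi_S(dz)\le C\mathcal E_S(h).\tag{5}$$

*Large counts.* Multiply the inequality
$$h(z)^2-2h(z-s)^2\le2\big(h(z)-h(z-s)\big)^2$$
by $\rho(s,z)$, sum over $s\in z$, and integrate against $\pi_S$. For $s\in S$, we have $h(z-s)=0$. For the other events, use the Mecke identity $\int\sum_{s\in y}G(s,y-s)\,dy=\iint G(s,y)\,ds\,dy$. Since $\rho(s,z+s)=0$ when $f(z)=0$, it gives
$$\int\sum_{s\in z}\rho(s,z)h(z-s)^2\,\pi_S(dz)=\int h(z)^2\int_E\rho(s,z+s)\frac{f(z+s)}{f(z)}\,ds\ \pi_S(dz).$$
Hence (5) implies $\int Wh^2\,dM_S\le C\mathcal E_S(h)$. As $w(N)\le W+C\,1\{N\le n_*\}$, combining this with (4) finishes the proof. ∎

**Proof of Theorem 8** Fix a large $m$. Put $\eta=m^{-6}$ and $M=\sum_{S\subset S_0}\eta^{|S|}M_S$, and take norms in $L^2(M)$. Up to time $m$, we have $N\le|S_0|+m<2m$.

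The state $\xi$ is an atom of $M$ with mass $\eta^{|S_0|}F(\xi)$. The law of $\mathcal C_j$ has a density $h_j$ with respect to $M$, and
$$h_{j+1}=\hat Ph_j+Jh_j,\qquad \hat P=\bigoplus_SP_S,$$
where $J$ describes transitions between different sets $\Omega_S$.

Such a transition is a re-sampling that deletes a nonempty set $U\subset S_0$ of virtual events in one process. By (1) and Definition 6, its contribution to $Jh$ is an average of $h$ over states with the same real events, multiplied by at most $\prod_{s\in U}\eta\tilde\lambda(s\mid z)$. On $\{N<2m\}$, these coefficients sum to at most
$$(1+2bm\eta)^{|S_0|}-1\le m^{-4}.$$
Since $\hat P$ does not increase the supremum norm, it follows that
$$0\le h_j\le H:=2m^{6|S_0|}/F(\xi)\qquad(j\le m).$$
The Cauchy–Schwarz inequality gives $(Jh_j)^2\le m^{-4}J(h_j^2)$. The operator $J$ does not increase mass and moves no mass out of $\Omega_\emptyset$. Therefore
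$$\|Jh_j\|\le m^{-2}\|h_j1_{\Omega\setminus\Omega_\emptyset}\|.$$

Let $g_j=h_j-\Pi(h_j)1_{\Omega_\emptyset}$, so that $|g_j|\le H$. This is the orthogonal projection of $h_j$ onto the complement of $1_{\Omega_\emptyset}$, and the projection commutes with $\hat P$. Thus
$$\|g_{j+1}\|\le\|\hat Pg_j\|+m^{-2}\|g_j\|.\tag{6}$$

Since $\Pi(g_j)=0$, subtracting a constant on $\Omega_\emptyset$ can only increase the norm of $g_j$. Apply Lemma 15 on $\{N\le n\}$ and the bound $|g_j-c_{g_j}|\le2H$ on its complement. This gives, with $C\ge1$,
$$\|g_j\|^2\le\frac C{w(n)}\langle g_j,(I-\hat P)g_j\rangle+4H^2M(N>n).$$
Put $\gamma=p_Rw(n)/C$. By Lemma 14 and (6),
$$\|g_{j+1}\|^2\le(1-\gamma+3m^{-2})\|g_j\|^2+4\gamma H^2M(N>n).$$
Because $w(n)\ge1/m$, we have $3m^{-2}\le\gamma/2$ for large $m$. Iteration yields
$$\|g_m\|^2\le H^2\big(M(\Omega)e^{-\gamma m/2}+8M(N>n)\big).$$

Finally, $1-\Pi(h_m)$ is the mass outside $\Omega_\emptyset$, which is at most $\int|g_m|\,dM$. Hence
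$$d_m(\xi)=\frac12\int|h_m-1_{\Omega_\emptyset}|\,dM\le\int|g_m|\,dM\le M(\Omega)^{1/2}\|g_m\|.$$
Since $M\le\sum_SM_S$, one extra factor of $m$ absorbs the constants that depend on $\xi$. ∎

## Appendix B. Neyman-Scott Processes

We first record three facts.

**Removing an event.** For $f(z)>0$ and $s\in z_\ell$, define
$$q(s,z)=\prod_{u\in z_{\ell-1}}\Big(1-\frac{\phi(s,u)}{\lambda(u\mid z)}\Big)\in[0,1].$$
This is the conditional probability that $s$ has no children. From (1),
$$f(z-s)\,\beta(s\mid z)=f(z)\,q(s,z).\tag{7}$$
Also, $f(z+s)\ge f(z)\beta(s\mid z)$ for all $z$ and $s\notin z$.

**Anchors.** Let $\tau$ be the earliest observed time divided by $2L$, and put
$$I_\ell=\big((2L-2\ell)\tau,\ (2L-2\ell+1)\tau\big).$$
An *anchor* is a real event of a hidden layer $\ell$ with time in $I_\ell$. By Assumption 1, the nonzero kernels on $[\tau,T]$ and the rates $\mu_v$ are at least some $c_*>0$. If every process in the layer above has an anchor, then $\lambda\ge c_*$ at each anchor or observation of the current layer. In particular, the normalizing constant in (1) is positive.

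**Iterated exponentials.** Suppose that $y_1\ge1$ and $y_{i+1}=y_1e^{y_i}$. Then $(y_i)$ is increasing, and $2y_{i+1}\le2y_ie^{y_i}\le e^{2y_i}$. Hence
$$2y_L\le\exp^{(L-1)}(2y_1).\tag{8}$$

### B.1 Minorization

**Proof of Proposition 9** Let $\nu$ be the law of one uniform anchor in each hidden process, with no other events. Then $\nu\ll\Pi$. From a state with $N\le n_*$, make the following moves.

1. Re-sample each process and obtain no virtual events.
2. From the top layer down, re-sample each process, obtain exactly one virtual event, with time in $I_\ell$, and flip it.
3. From layer 1 up, flip each original real event and delete it by an empty re-sampling.
4. Add empty re-samplings until $3K+2n_*$ steps have been made.

Throughout, $N\le n_*+K$. The probabilities of the required selections and empty re-samplings are therefore bounded below in terms of $n_*$. So are the densities of the one-event re-samplings.

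In stage 2, the Hastings ratio is at least $e^{-bKT}\beta/\tilde\lambda$. This is bounded below because the anchors above are already present.

In stage 3, the ratio is at least $e^{-bKT}aq/\beta$, by (7). The layer below contains only new anchors or observations, and their intensities stay at least $c_*$ after the removal. Hence $q\ge(c_*/(c_*+B))^{K+|x|}$, and this ratio is also bounded below.

The law of the final state thus dominates a fixed positive multiple of $\nu$. ∎

### B.2 Tails

**Proof of Proposition 10** *Upper bound.* In Definition 6, integrate out $\tilde y$. Put $k_\ell=|y\cap E_\ell|$, $k_{L+1}=0$ and $\sigma=|S|+1$. Each event of $y\cap E_\ell$ contributes a factor of at most $B(k_{\ell+1}+\sigma)$. The factors from $x$ and $S$ are bounded by a polynomial in $|y|$, and hence by $C_S2^{|y|}$.

For large $t$, put $y_1=2BKTt$ and $y_{i+1}=y_1e^{y_i}$. Summing over $k_1,k_2,\dots,k_L$ in that order gives
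$$\int t^N dM_S\le C_S\,t^{|S|}\sum_{k_1,\dots,k_L}\ \prod_{\ell=1}^L\frac{\big(y_1(k_{\ell+1}+\sigma)\big)^{k_\ell}}{k_\ell!}=C_S\,t^{|S|}e^{\sigma(y_1+\dots+y_L)}.$$
The same calculation shows that the normalizing constant in (1) is finite.

Choose $t$ so that $2y_1=\theta(n)$. Then $y_L\le n/2$ by (8). Markov's inequality gives $M_S(N\ge n)\le C_S\,t^{|S|-n}e^{\sigma Ln/2}$, which implies the claim.

*Lower bound.* Choose processes $v_1=v,v_2,\dots,v_L$ in successive layers, joined by nonzero kernels. Set
$$k_1=n,\qquad k_\ell=\big\lceil n/\log^{(L+1-\ell)}n\big\rceil\quad(2\le\ell\le L+1).$$
Then $k_{L+1}=1$, and $k_\ell\le n$ for large $n$. Consider the configurations with $k_\ell$ anchors in $v_\ell$, one anchor in every other hidden process, and no other real events. Each anchor of $v_\ell$ has intensity at least $c_*k_{\ell+1}$. Therefore
$$\Pi(N^v=n)\ge c\prod_{\ell=1}^L\frac{(ck_{\ell+1})^{k_\ell}}{k_\ell!}\ge C^{-n}\prod_{\ell=1}^L\Big(\frac{k_{\ell+1}}{k_\ell}\Big)^{k_\ell}.$$
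The factor with $\ell=1$ is at least $\theta(n)^{-n}$. For $\ell\ge2$,
$$k_\ell\log(k_\ell/k_{\ell+1})\le k_\ell\log^{(L+1-\ell)}n\le2n,$$
so each remaining factor is at least $e^{-2n}$. ∎

### B.3 Balance

Let $D_\ell=\sum_{s\in z_\ell}q(s,z)$, the expected number of childless events in layer $\ell$.

**Lemma 16** *If $f(z)>0$ and $N_\ell\ge2K$, then $D_\ell\ge\frac12N_\ell\exp\big(-2(\kappa+1)N_{\ell-1}/N_\ell\big)$.*

**Proof** Remove the earliest event of each process from $z_\ell$, and call the remaining set $G$. Then $|G|\ge N_\ell/2$.

Each $s\in G$ has an earlier event $s'$ in the same process. For $u\in z_{\ell-1}$, Assumption 1 gives $\phi(s,u)\le\kappa\phi(s',u)$. Thus $p_{su}=\phi(s,u)/\lambda(u\mid z)$ is at most $\kappa/(\kappa+1)$, and so $1-p_{su}\ge e^{-(\kappa+1)p_{su}}$.

Since $\sum_{s\in G}\sum_up_{su}\le N_{\ell-1}$, Jensen's inequality gives $D_\ell\ge|G|\,e^{-(\kappa+1)N_{\ell-1}/|G|}$. ∎

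**Lemma 17** *If $L\ge2$, $f(z)>0$ and $N$ is large, then*
$$D:=\sum_{\ell=1}^L\frac{D_\ell}{1+N_{\ell+1}}\ge c\,\theta(N).$$

**Proof** Put $r_\ell=N_\ell/(1+N_{\ell+1})$ and $A=4(\kappa+1)$. Whenever $N_\ell\ge2K$, Lemma 16 gives
$$r_\ell\le2De^{Ar_{\ell-1}}.\tag{9}$$
Let $j$ be a hidden layer with the most events. For large $N$, we have $N_j\ge N/L\ge\max(2K,|x|)$, and so $r_{j-1}\le1$. Let $j'\ge j$ be the first index with $N_{j'+1}<2K$.

Take $y_1=2Ae^A(1+D)$ and $y_{i+1}=y_1e^{y_i}$. Induction using (9) gives $Ar_\ell\le y_{\ell-j+1}\le y_L$ for $j\le\ell\le j'$.

We have $N_\ell\le2r_\ell N_{\ell+1}$ for $j\le\ell<j'$, and $N_{j'}\le2Kr_{j'}$. Hence $N/L\le2Ky_L^L$. By (8),
$$2y_1\ge\theta\big((N/(2KL))^{1/L}\big)\ge c\,\theta(N).$$
As $\theta(N)\to\infty$, the claim follows. ∎

**Proof of Proposition 11** For $s\in z_\ell$, we take $\rho(s,z)=\omega_\ell(z)q(s,z)$, with weights satisfying $\omega_\ell(z+s)\le\omega_\ell(z)$. By (7), with $B'=2BKT$,
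$$W\ge\sum_{\ell=1}^L\omega_\ell(z)\big(D_\ell-B'(1+N_{\ell+1})\big).\tag{10}$$
The ratio in Definition 7 equals $q\tilde\lambda/\beta$.

For the first claim, use $q\tilde\lambda/\beta\ge aq/(B(1+N_{\ell+1}))$. The weights $\omega_\ell=1/(N(1+N_{\ell+1}))$ therefore define a removal function. By (10) and Lemma 17,
$$W\ge(D-LB')/N\ge c\,\theta(N)/N$$
for large $N$.

For the second claim, use $q\tilde\lambda/\beta\ge\epsilon q$. The weights $\omega_\ell=\alpha_\ell/N$ then define a removal function for any positive constants $\alpha_\ell$. Starting from $\alpha_0=0$, set
$$\gamma_\ell=2+B'\alpha_{\ell-1},\qquad\alpha_\ell=2\gamma_\ell e^{2(\kappa+1)\gamma_\ell}.$$
These constants satisfy
$$\alpha_\ell D_\ell\ge\gamma_\ell N_\ell-N_{\ell-1}-2K\gamma_\ell .$$
Indeed, the right side is negative unless $N_\ell\ge2K$ and $N_{\ell-1}\le\gamma_\ell N_\ell$, and in that case Lemma 16 applies. Substitution in (10) gives
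$$NW\ge\sum_{\ell=1}^L(\gamma_\ell-1-B'\alpha_{\ell-1})N_\ell-C=N-C .$$
Thus $W\ge1/2$ for large $N$. ∎

## Appendix C. Lower Bounds

Throughout this appendix, $v$ is a process in layer 1 and $\tilde\lambda$ is upward. The virtual intensity of $v$ then depends only on the data, so it is at most $b$.

### C.1 Long Stays at High Counts

**Proof of Proposition 12** By monotonicity, it suffices to treat even $m$. Put $n=n(m)$ and $p_k=\Pi(N^v\ge k)$. The two bounds in Proposition 10 give $p_n/p_{2n}\le(C\theta(n))^n$. Hence some $k\in(n,2n]$ has $p_{k-1}/p_k\le C\theta(n)$.

Let $A=\{N^v\ge k\}$. To enter $A$, the chain must flip a virtual event of $v$ from a state with $N^v=k-1$. Given that state, this has probability at most $\tilde N^v/k$. By stationarity,
$$\mathbb P_\Pi(\mathcal C_0\in A,\ \mathcal C_1\notin A)=\mathbb P_\Pi(\mathcal C_0\notin A,\ \mathcal C_1\in A)\le\frac{bT\,p_{k-1}}k\le\frac{C\theta(n)}n\,\Pi(A).$$
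The operator $1_AP1_A$ is self-adjoint, and $t\mapsto t^m$ is convex. Jensen's inequality for its spectral measure gives
$$\mathbb P_\Pi(\mathcal C_0,\dots,\mathcal C_m\in A)=\langle1_A,(1_AP1_A)^m1_A\rangle\ge p_{2n}\Big(1-\frac{C\theta(n)}n\Big)^m.$$
By Proposition 10 and (2), this is at least $e^{-C_0R(m)}$. Finally, $k>j$ for large $m$. ∎

### C.2 Almost Every Initial State

We show that fast convergence from a set of non-negligible measure would force frequent visits to that set, contrary to Proposition 12. For large $t$, the function $R(t)$ is increasing and $R(t)/t$ is decreasing. Also, $R(At)/R(t)\to\sqrt A$ for fixed $A$.

**Proof of Theorem 4(2)** Let $c$ be the constant in Theorem 4(1). Choose an integer $A$ with $cA/2>2C_0\sqrt A$, and choose $C_1>2C_0\sqrt A$. By Theorem 4(1), the sets
$$G_j=\{\xi:\ N^v(\xi)\le j,\ \ d_t(\xi)\le e^{-cR(t)}\text{ for all }t\ge j\},$$
defined for large $j$, increase to $\Omega$. Fix $j$ and put
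$$\varepsilon=e^{-C_1R(m)},\qquad G_{j,m}=\{\xi\in G_j:\ d_m(\xi)\le\varepsilon\},\qquad p=\Pi(G_{j,m}).$$
We claim that $p\le m^{-1/4}$ for all large $m$.

Suppose that $p>m^{-1/4}$. Let $k=\lceil m^{1/8}\rceil$ and $\varepsilon_i=\sup_{G_{j,m}}d_{ik}$. Let $t_r$ be the stationary probability that $\mathcal C_0,\mathcal C_k,\dots,\mathcal C_{(r-1)k}$ all avoid $G_{j,m}$, with $t_0=1$. Decomposing $\{\mathcal C_{rk}\in G_{j,m}\}$ by the first visit at a multiple of $k$ gives
$$p\le t_r-t_{r+1}+\sum_{i<r}(t_i-t_{i+1})(p+\varepsilon_{r-i}).$$
Equivalently,
$$t_{r+1}\le(1-p)t_r+\sum_{i<r}(t_i-t_{i+1})\varepsilon_{r-i}.\tag{11}$$

If $ik\ge m$, then $\varepsilon_i\le\varepsilon$, because $d_t$ is nonincreasing in $t$. These lags contribute at most $\varepsilon$ to (11).

Fewer than $m$ lags have $ik<m$. For each of them, $R(ik)\ge\max\{R(k),\,ikR(m)/m\}$. With $\sigma=ckR(m)/(2m)$ and $m$ large, this gives
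$$\varepsilon_i\le e^{-cR(k)/2}e^{-\sigma i}\le\frac p{2m}e^{-\sigma i}.$$
Moreover, $\sigma=m^{-3/8+o(1)}\le p/2$.

It follows by induction that $t_r\le e^{-\sigma r}+2\varepsilon/p$. Indeed, (11) and the induction hypothesis give
$$t_{r+1}\le(1-p/2)\big(e^{-\sigma r}+2\varepsilon/p\big)+\varepsilon\le e^{-\sigma(r+1)}+2\varepsilon/p .$$

Take $r=\lceil Am/k\rceil$. Since $N^v\le j$ on $G_{j,m}$, Proposition 12 yields
$$e^{-2C_0\sqrt A\,R(m)}\le t_r\le e^{-cAR(m)/2}+2m^{1/4}e^{-C_1R(m)}.$$
This is impossible for large $m$, which proves the claim.

Apply the Borel–Cantelli lemma along $m=2^i$. Almost every $\xi\in G_j$ satisfies $d_{2^i}(\xi)>e^{-C_1R(2^i)}$ for all large $i$. Monotonicity of $d_m$ then gives $d_m(\xi)\ge e^{-2C_1R(m)}$ for all large $m$. As $C_1$ does not depend on $j$, taking the union over $j$ finishes the proof. ∎

### C.3 Every Initial State

**Proof of Theorem 4(3)** Let $k_0$ be the value of $N^v+\tilde N^v$ at $\xi$. Let $n>k_0$ and $r=n-k_0$. If $N^v(\mathcal C_m)\ge n$, then $N^v$ first reaches $k_0+1,\dots,n$ at some steps $j_1<\dots<j_r\le m$.

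Fix these steps. Condition on the sequence of selected processes and move types, which is chosen independently of the state. Cut time into pieces at the re-samplings of $v$. The sum $N^v+\tilde N^v$ is constant on each piece, so no $j_i$ precedes the first re-sampling.

Consider a piece containing exactly the steps $j_{i+1},\dots,j_{i+p}$. It begins with $N^v\le k_0+i$ and with $Y$ virtual events in $v$. Given the past, $Y$ is Poisson with mean at most $bT$.

Just before step $j_{i+l}$, we must have $N^v=k_0+i+l-1$, and hence $\tilde N^v\le Y-l+1$. That step must flip a virtual event, which has conditional probability at most
$$\frac{(Y-l+1)_+}{k_0+i+l}.$$
We have $\mathbb E[Y(Y-1)\cdots(Y-p+1)]\le(bT)^p$. Multiplying over the pieces and summing over $j_1,\dots,j_r$ gives, for large $m$,
$$\mathbb P_\xi\big(N^v(\mathcal C_m)\ge n\big)\le\binom mr(bT)^r\frac{k_0!}{n!}\le k_0!\,n^{k_0}\Big(\frac{e^2bTm}{n^2}\Big)^n.\tag{12}$$

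By Proposition 10, there is $C_2$ with $\Pi(N^v\ge n)\ge(C_2\theta(m))^{-n}$ for all large $n\le m$. Take
$$n=\Big\lceil\sqrt{2e^2bTC_2\,m\,\theta(m)}\Big\rceil .$$
For large $m$, the right side of (12) is at most half of this lower bound. Therefore
$$d_m(\xi)\ge\tfrac12\big(C_2\theta(m)\big)^{-n}\ge e^{-CR(m)\sqrt{\log\theta(m)}}.\qquad∎$$

### C.4 Unbounded Kernels

**Proof of Proposition 13** Let the unbounded kernel lead from $v$ to a process with an observation at time $t_0$. For $\delta<\tau$, put $J_\delta=\{v\}\times(t_0-\delta,t_0)$.

Consider the configurations with one anchor in each hidden process and one further event $(v,t)\in J_\delta$. The kernel is integrable and bounded below on $[\tau,T]$, so these configurations have $f\ge c(t_0-t)^{\alpha-1}$. Thus $J_\delta$ contains a real event with posterior probability at least $c_1\delta^\alpha$, for some $c_1>0$.

For small $\delta$, the initial state has no event in $J_\delta$. The probability that a re-sampling creates one within $m$ steps is at most $b\delta m$. Hence $d_m(\xi)\ge c_1\delta^\alpha-b\delta m$. Choosing $\delta^{1-\alpha}=c_1/(2bm)$ gives the claim. ∎
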